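\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Near-optimal placement of inertia and primary control in planar grids: a slow-mode hierarchy approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
As synchronous machines are retired, inertia and primary control become scarce resources whose location must be chosen. Minimizing the quadratic frequency disturbance after an abrupt power loss, averaged over fault locations, is a nonconvex problem. Perturbation theory treats it for weak heterogeneity, and numerical methods give local optima. Here we show that on planar grids the joint placement of both resources can be brought within a factor $1+\epsilon$ of the global optimum in randomized polynomial time, for every fixed $\epsilon>0$. We use the linearized lossless swing equations. We assume that per-unit inertia, damping and fault weights each vary by at most a factor $\kappa$, and that the quality factor of the fastest mode is at most $Q$, where $\kappa$ and $Q$ are arbitrary constants. Line susceptances and machine ratings are otherwise unrestricted, and no spectral gap is needed. Exact minimization is NP-hard in the same setting. The algorithm rests on a structure theorem: the machines can be arranged in nested areas such that, for all placements at once, the vulnerability is close to a sum over areas of terms that each involve a bounded number of slow modes of that area. The results extend to grids excluding a fixed minor. The exponent of the running time is polynomial in $\kappa Q/\epsilon$ and is too large for direct use.
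\end{abstract}

\section{Introduction}

Power grids with much inverter-based generation have few rotating masses. Their operators must decide where synchronous machines can be withdrawn, and where a limited supply of inertia and primary control should go. These decisions are commonly ranked by a quadratic measure of the transient that follows a fault. Such measures are nonconvex in the machine parameters, and each parameter acts on the whole network.

Poolla, Bolognani and D\"orfler~\cite{poolla} solved special cases of inertia placement in closed form and computed local optima in general. Exact formulas exist for proportional machines~\cite{paganini}, and two-sided bounds exist for heterogeneous ones, with a gap set by the heterogeneity~\cite{poolla,wang}. Recent work develops numerical allocation methods~\cite{krajacic,lyu,ugrica}, or obtains convexity by optimizing the lines instead of the machines~\cite{ogbonna}. Our starting point is the work of Pagnier and Jacquod~\cite{pagnier}. They expanded the vulnerability of a grid to first order in the heterogeneities, derived separate placement rules for inertia and for primary control, and conjectured an algorithm for the joint problem. They also found that the slow modes of the network decide where primary control is useful. This leaves two questions. Can the joint problem be solved globally when the heterogeneity is not small? And do slow modes still govern it in that regime?

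We answer both questions for planar grids, under fixed but arbitrary bounds $\kappa$ on the per-unit heterogeneity and $Q$ on the quality factor. Theorem~\ref{thm:modes} shows that the vulnerability of every placement is determined, to any accuracy, by a bounded number of slow modes in each area of a hierarchy. Theorem~\ref{thm:main} turns this into a randomized polynomial-time approximation scheme. Theorem~\ref{thm:discrete} covers discrete decisions, such as withdrawing a unit, with a small tolerance on the budgets. We know of no earlier polynomial-time method that comes arbitrarily close to the global optimum on all planar grids at fixed heterogeneity.

Planar separators are a classical source of approximation schemes~\cite{lipton}, and planarity has been used for combinatorial design problems in power grids~\cite{sou}. The classical argument does not apply here. Removing a few lines can destroy the slow modes, and these can carry most of the vulnerability. Keeping only a few global modes does not work either: on a square lattice, any fixed number of them carries a vanishing share of it. Slow coherency theory~\cite{chow} does produce areas, but it assumes a separation of time scales. The spectral sparsifiers of Li and Schild~\cite{li} preserve planarity and one chosen subspace. We need one hierarchy that serves all frequencies and all placements.

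Our tool is the expansion of the network's Green function in loop-erased paths~\cite{lawler}. The key estimate, Proposition~\ref{prop:paths}, bounds how often these paths meet, across all time scales and for arbitrary line weights. In the plane, few meetings force small cuts~\cite{kolman}. We use the separator theorem for string graphs, which was stated by Lee~\cite{lee} and whose proof was repaired in~\cite{davies}. The final rounding step adapts a linear programming method of Gupta, Talwar and Witmer~\cite{gupta}.

Section~\ref{sec:model} sets up the problem and treats a solvable case. Section~\ref{sec:paths} develops the path expansion. Section~\ref{sec:modes} constructs the hierarchy of slow modes, and Section~\ref{sec:opt} uses it to place inertia and primary control. We conclude in Section~\ref{sec:concl}. Two longer proofs are in the Appendix.

\section{The placement problem}\label{sec:model}

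\subsection{Dynamics and performance measure}

The network is a connected graph with Laplacian $L$ and line weights $c_{ij}>0$, obtained by linearizing the lossless power flow. Machines with ratings $w_i>0$ sit on $N\ge2$ of its buses. The other buses have $w_i=0$, and eliminating them by Kron reduction~\cite{kron} gives a Laplacian $L_r$. Machine $i$ has inertia $w_im_i$ and damping, or primary control, $w_id_i$. With the $N\times N$ matrices $W=\diag(w_i)$, $M=\diag(m_i)$ and $D=\diag(d_i)$, the swing equations read
\begin{equation}
W(M\dot\omega+D\omega)=\delta P-L_r\,\delta\theta,\qquad \omega=\delta\dot\theta .
\end{equation}
For a power step of size $\delta P_b$ at machine $b$, starting from rest, we use the performance measure and the vulnerability of~\cite{pagnier},
\begin{equation}
\mathcal M_b=\int_0^\infty\sum_i w_im_i\,(\omega_i-\omega_{\rm sys})^2\,dt,\qquad \V=\sum_b\eta_b\mathcal M_b .
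\end{equation}
Here $\omega_{\rm sys}$ is the inertia-weighted mean frequency and $\eta_b\ge0$ are given weights. We write $\eta_b\,\delta P_b^2=w_bh_b$ and $H=\diag(h_b)$.

The matrix $\Lambda=W^{-1/2}L_rW^{-1/2}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and unit null vector $u_1\propto(\sqrt{w_i})$. Let $\Lambda^+$ be its pseudoinverse, and set
\[
\K=\tr\Lambda^+=\sum_{\alpha>1}\lambda_\alpha^{-1},\qquad \Pi=I-u_1u_1^\top,\qquad M_\perp=M-\frac{Mu_1u_1^\top M}{u_1^\top Mu_1}.
\]
The number $\K$ is a rating-weighted Kirchhoff index. Parseval's identity gives
\begin{equation}\label{eq:V}
\V=\frac1\pi\int_0^\infty\tr\big(M_\perp GHG^*\big)\,d\nu,\qquad G=(\Lambda+\mathrm i\nu D-\nu^2M)^{-1}.
\end{equation}

\subsection{Admissible placements}

A \emph{placement} is a vector $z=(r,a)\in[-1,1]^{2N}$. It determines
\begin{equation}
m_i=m_i^0+\delta m\,r_i,\qquad d_i=d_i^0+\delta d\,a_i ,
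\end{equation}
where the reference values $m_i^0,d_i^0$ and the amplitudes $\delta m,\delta d\ge0$ are given. We bound the damping itself, whereas the algorithms of~\cite{pagnier} bound the ratio $d_i/m_i$. A placement is \emph{admissible} if it meets two prescribed budgets,
\begin{equation}\label{eq:budget}
\langle z\rangle\equiv\frac{\sum_iw_i\,(r_i,a_i)}{\sum_iw_i}=(\bar r,\bar a).
\end{equation}
The minimum of $\V$ over admissible placements is denoted by $\V^*$. The next three assumptions are in force throughout.

\begin{assumption}[Topology]\label{ass:planar}
Before Kron reduction, the network is planar. More generally, it may be any graph that excludes a fixed complete graph as a minor.
\end{assumption}

The general form includes grids that become planar after a bounded number of lines or buses are removed. Constants in $O(\cdot)$ depend only on the excluded graph.

\begin{assumption}[Bounded heterogeneity]\label{ass:kappa}
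For some $\kappa\ge1$, every placement has $m_i,d_i\in[1,\kappa]$. Moreover $0\le h_b\le\kappa$ and $|\bar r|,|\bar a|\le1-1/\kappa$.
\end{assumption}

The lower bounds on $m_i$ and $d_i$ are normalized to $1$ by the choice of units of time and power. Since $x^\top M_\perp x=\min_t(x-tu_1)^\top M(x-tu_1)$, we have $\Pi\preceq M_\perp\preceq\kappa\Pi$.

\begin{assumption}[Bounded quality factor]\label{ass:Q}
In these units, $\lambda_N\le Q^2$ for some $Q\ge1$.
\end{assumption}

Up to powers of $\kappa$, the number $Q$ bounds the ratio of the highest eigenfrequency to the damping rate. All modes may be underdamped. If each machine is tied to a passive bus by a single link of weight at most $Q^2w_i$, which models its internal reactance, then $L_r\preceq Q^2W$. In that case Assumption~\ref{ass:Q} holds whatever the size and the susceptances of the transmission network.

\subsection{An exactly solvable case}

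The following form of the classical energy balance fixes the scale of $\V$ and shows that the problem is nonconvex.

\begin{proposition}\label{prop:exact}
If $H=D$, then
\begin{equation}\label{eq:exact}
\V=\frac12\tr(M_\perp\Lambda^+)=\frac1{4m_{\rm tot}}\sum_{i,j}w_im_i\,w_jm_j\,\Omega_{ij},
\end{equation}
where $m_{\rm tot}=\sum_iw_im_i$ and $\Omega_{ij}$ is the resistance distance. If instead we only know that all $h_b\ge1$, then every placement has $\V\ge\K/(2\kappa)$.
\end{proposition}

\begin{IEEEproof}
For real $p\perp u_1$, the solution of $M\ddot x+D\dot x+\Lambda x=p$ starting from rest tends to an equilibrium. Its energy balance gives $\int_0^\infty\dot x^\top D\dot x\,dt=p^\top\Lambda^+p/2$. By Parseval's identity and $G^\top=G$, the left side equals $\pi^{-1}\int_0^\infty p^\top GDG^*p\,d\nu$. Summing over a spectral decomposition of $M_\perp$ gives the first equality. The second follows from
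\[
\sum_iw_im_i(\omega_i-\omega_{\rm sys})^2=\frac1{2m_{\rm tot}}\sum_{i,j}w_im_i\,w_jm_j(\omega_i-\omega_j)^2 .
\]
For the last claim, use $H\succeq D/\kappa$ and $M_\perp\succeq\Pi$.
\end{IEEEproof}

\begin{remark}
Expression \eqref{eq:exact} is strictly concave in the inertias at fixed $m_{\rm tot}$, because $v^\top\Omega v=-2v^\top L_r^+v$ when $\sum_iv_i=0$. So if primary control is held uniform and faults are equiprobable, every optimal inertia profile is an extreme point of the admissible set. This is consistent with the stationarity of uniform inertia found in~\cite{pagnier}, where damping is moved along with inertia.
\end{remark}

\begin{proposition}\label{prop:np}
Computing $\V^*$ exactly is NP-hard, even on star networks with $\kappa=3$ and $Q=1$.
\end{proposition}

\begin{IEEEproof}
Let the positive integers $w_i$ be an instance of \textsc{Partition}~\cite{garey}. We may assume that each is less than half of their sum. Take $d_i=h_i=1$, $\delta d=0$, $m_i=2+r_i$ and $\bar r=\bar a=0$, so that $m_{\rm tot}=2\sum_iw_i$. Join machine $i$ to a passive center by a line of weight $1/x_i$, with $x_i=m_{\rm tot}/(m_{\rm tot}-4w_i)\ge1$. Then $\lambda_N\le1$. Using $m_i^2=4m_i-3-(1-r_i^2)$ in \eqref{eq:exact}, we get
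\[
2m_{\rm tot}\V=\sum_ix_iw_im_i(m_{\rm tot}-w_im_i)=m_{\rm tot}^2+3\sum_ix_iw_i^2+\sum_ix_iw_i^2(1-r_i^2).
\]
The last sum can vanish if and only if $\sum_iw_ir_i=0$ has a solution with all $r_i=\pm1$.
\end{IEEEproof}

\section{Path expansion}\label{sec:paths}

\subsection{Reduction to a real resolvent}

We first replace $G$, which is complex and depends on the placement, by the real matrix $R_s=(\Lambda+sI)^{-1}$, which does not. For $0<s\le\nu$ and a real matrix $B\succeq0$, define
\begin{equation}
Z=\mathrm i\nu D-\nu^2M-sI,\qquad G_B=B(I+ZB)^{-1}.
\end{equation}
Then $G=G_{R_s}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\begin{proposition}\label{prop:transfer}
Let $\Gamma\ge2+\kappa+\kappa\nu$. For every placement and all $B,B'\succeq0$, the matrix $G_B$ is well defined and
\[
\|G_B\|\le1/\nu,\qquad\|G_B\|_F\le\Gamma\|B\|_F,\qquad\|G_B-G_{B'}\|_F\le\Gamma^2\|B-B'\|_F .
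\]
\end{proposition}

\begin{IEEEproof}
Write $B=F\Delta F^\top$, where $\Delta\succ0$ and $F$ has orthonormal columns. The matrix $\Delta^{-1}+F^\top ZF$ is a real symmetric matrix plus $\mathrm i\nu F^\top DF$, so it has an inverse of norm at most $1/\nu$. Hence $I+ZB$ is invertible, and
\begin{equation}\label{eq:reduced}
G_B=F(\Delta^{-1}+F^\top ZF)^{-1}F^\top
\end{equation}
has norm at most $1/\nu$. It follows that $(I+ZB)^{-1}=I-ZG_B$ and its transpose $(I+BZ)^{-1}$ have norm at most $\Gamma$. This gives the second bound. The third follows from
$G_B-G_{B'}=(I+BZ)^{-1}(B-B')(I+ZB')^{-1}$.
\end{IEEEproof}

\subsection{Meetings of loop-erased paths}

We now work on the unreduced network, with $L_s=L+s\diag(w_i)\succ0$. For a set $S$ of buses, let $L_s^S$ be $L_s$ with the rows and columns in $S$ deleted. Let $g_s^S$ be its inverse, padded with zeros, and put $g_s=g_s^\emptyset$. For machines $i,j$, set $R_s^S(i,j)=\sqrt{w_iw_j}\,g_s^S(i,j)$. Schur complementation gives $R_s^\emptyset=R_s$ and $0\preceq g_s^S\preceq g_s$. With the resolvent identity, we obtain
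\begin{equation}\label{eq:order}
0\preceq R_s^S\preceq R_s\preceq I/s,\qquad R_{s/2}^S-R_s^S=\tfrac s2\,R_{s/2}^SR_s^S .
\end{equation}

Let $\gamma$ be a self-avoiding path, possibly a single bus. Let $c(\gamma)$ be the product of its line weights and $g_s[\gamma]$ the principal submatrix of $g_s$ on its buses. Jacobi's identity and the cofactor expansion of the inverse give
\begin{equation}\label{eq:paths}
p_s(\gamma)\equiv c(\gamma)\frac{\det L_s^\gamma}{\det L_s}=c(\gamma)\det g_s[\gamma]>0,\qquad\sum_{\gamma:i\to j}p_s(\gamma)=g_s(i,j).
\end{equation}
After normalization, $p_s$ is the law of a loop-erased random walk~\cite{lawler}. It can be sampled in polynomial time: given an initial segment $\gamma'$ ending at $u\ne j$, the next bus $v$ has probability proportional to $c_{uv}\,g_s^{\gamma'}(v,j)$.

Fix a set of \emph{scales} $\Sigma=\{s_0,2s_0,\dots,2^{J-1}s_0\}$. A \emph{string} is a pair $(s,\gamma)$, where $s\in\Sigma$ and $\gamma$ runs from a machine $i$ to a machine $j$. Its weight is
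\begin{equation}\label{eq:mu}
\mu(s,\gamma)=s\sqrt{w_iw_j}\,R_s(i,j)\,p_s(\gamma),\qquad\text{so that}\quad\sum_{\gamma:i\to j}\mu(s,\gamma)=sR_s(i,j)^2 .
\end{equation}
Two strings \emph{meet} if their paths share a bus. The next proposition holds on any network.

\begin{proposition}\label{prop:paths}
Let $\tau_s(\gamma)=\tr(R_s-R_s^\gamma)$. The strings of scale at least $s$ that meet $(s,\gamma)$ have total weight at most $3\tau_s(\gamma)$. At each scale $s$, the $\mu$-weighted mean of $\tau_s(\gamma)$ is at most $1/s$.
\end{proposition}

\begin{IEEEproof}
Fix a scale $t\ge s$. If a path $\gamma'$ avoids $\gamma$, then $p_t(\gamma')\ge c(\gamma')\det g_t^\gamma[\gamma']$, because $g_t\succeq g_t^\gamma\succeq0$. By \eqref{eq:paths} applied to $L_t^\gamma$, these lower bounds sum to $g_t^\gamma(i,j)$ over the paths from $i$ to $j$ that avoid $\gamma$. So the strings of scale $t$ that meet $\gamma$ weigh at most
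\[
X_t=t\,\tr\big(R_t(R_t-R_t^\gamma)\big).
\]
By \eqref{eq:order}, $X_s\le\tau_s(\gamma)$. For $t\ge2s$, we use \eqref{eq:order} and $R_{t/2}\succeq R_t$ to get
\[
\tau_{t/2}(\gamma)-\tau_t(\gamma)=\tfrac t2\tr\big(R_{t/2}R_t-R_{t/2}^\gamma R_t^\gamma\big)\ge\tfrac t2\tr\big(R_{t/2}(R_t-R_t^\gamma)\big)\ge\tfrac12X_t .
\]
The sum over $t\ge2s$ telescopes and gives $\sum_{t\ge2s}X_t\le2\tau_s(\gamma)$. This proves the first claim.

By \eqref{eq:paths}, $\tau_s(\gamma)p_s(\gamma)=-\partial_sp_s(\gamma)$. Since $-\partial_sR_s=R_s^2$,
\[
\sum_\gamma\mu(s,\gamma)\tau_s(\gamma)=s\tr R_s^3\le\tr R_s^2=\frac1s\sum_\gamma\mu(s,\gamma),
\]
which is the second claim.
\end{IEEEproof}

\subsection{Splitting an area}

Assumption~\ref{ass:planar} enters only through the following known result.

\smallskip
\noindent\emph{Separator theorem}~\cite{davies}. Consider a finite family of connected vertex sets in a graph that excludes a fixed minor, with $e\ge1$ intersecting pairs. One can find in polynomial time $O(\sqrt e)$ members after whose removal every component of the intersection graph contains at most two thirds of the family.
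\smallskip

We need balance with respect to an arbitrary measure on the machines.

\begin{proposition}\label{prop:split}
Let $A$ be a set of machines with a positive measure $\rho$. Consider a finite family of paths with both ends in $A$ and with $e$ meeting pairs. In polynomial time one can delete $O(1+\sqrt e)$ paths and partition $A$ into at most three parts, so that each remaining path has both ends in one part. Each part is a single machine or has measure at most $\rho(A)/2$.
\end{proposition}

The proof is given in the Appendix.

\section{Hierarchy of slow modes}\label{sec:modes}

A \emph{hierarchy} is a rooted tree whose nodes, called \emph{areas}, are sets of machines. The root $A_0$ contains all machines, and the leaves are the single machines. Every area that is not a leaf is partitioned by its two or three children. Areas need not be geographically connected.

Each area $A$ will carry a real matrix $E_A$ with $N$ rows, whose columns are orthonormal and supported on $A$. We call these columns the \emph{modes} of $A$. Let $e_{A,i}^\top$ be the $i$th row of $E_A$, and put $\ell_A(U)=\sum_{i\in U}\|e_{A,i}\|^2$. The hierarchy has \emph{order} $k$ if the following hold. Its depth is $O(\log N)$, each area has at most $k$ modes, $u_1$ is in the span of the modes of $A_0$, and
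\begin{equation}\label{eq:spread}
\ell_A(U)\le8k\,(2/3)^j\quad\text{for each non-leaf area $U$ lying $j$ levels below $A$.}
\end{equation}

\begin{proposition}\label{prop:blocks}
Let $0<\beta<1$ and $T=\tr R_{s_0}$. In expected time polynomial in the input length, $J$ and $1/\beta$, one can construct a hierarchy of order $O(\beta^{-6})$, bands $I_A\subseteq\Sigma$, and matrices $B_{A,s}\succeq0$ for $s\in I_A$, with the following properties.
\begin{enumerate}
\item The range of $B_{A,s}$ lies in the span of the modes of $A$. For each $s\in\Sigma$, the areas with $s\in I_A$ partition the machines.
\item The block diagonal matrices $B_s=\sum_{A:\,s\in I_A}B_{A,s}$ satisfy
\[
\sum_ss\|R_s-B_s\|_F^2=O(\beta T),\qquad\sum_ss\|B_s\|_F^2\le4T,\qquad\sum_s\frac{\rank B_s}{s}\le\frac{4T}{\beta^2}.
\]
\item The band of the root contains every scale with $s^2<s_0/(4\beta^3T)$.
\end{enumerate}
\end{proposition}

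The proof is given in the Appendix. It samples strings and splits the machines recursively with Proposition~\ref{prop:split}. Before an area is split, it takes into its band the slow scales at which it has only a few modes left. The modes are leading eigenvectors of the corresponding diagonal blocks of a sampled version of $R_s$.

To compare two placements on the modes of $A$, we use
\[
|z-z'|_A=\max\big\{\|E_A^\top\diag(r-r')E_A\|,\ \|E_A^\top\diag(a-a')E_A\|\big\}\le\|z-z'\|_\infty .
\]

\begin{theorem}[Slow-mode decomposition]\label{thm:modes}
Let Assumptions~\ref{ass:planar}--\ref{ass:Q} hold and let $0<\epsilon\le1/2$. In expected polynomial time one can construct a hierarchy of order $k=(\kappa Q/\epsilon)^{O(1)}$ and explicit functions $\V_A$ of the three matrices $E_A^\top ME_A$, $E_A^\top DE_A$ and $E_A^\top HE_A$, such that
\begin{equation}\label{eq:decomp}
\Big|\V-\sum_A\V_A\Big|\le\epsilon\K
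\end{equation}
for all placements and all fault weights $0\le h_b\le\kappa$. Moreover, there are constants $C_A$ with
\begin{equation}\label{eq:lip}
|\V_A(z)-\V_A(z')|\le C_A|z-z'|_A,\qquad\sum_AC_A\le k\K .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Set $\varepsilon_0=\epsilon/(13\kappa^4Q^4)$ and $s_0=\varepsilon_0/\K$. Since $1/\K\le\lambda_2\le Q^2$, we have $s_0\le Q^2$. Choose $J$ so that $\nu_1=2^Js_0$ lies in $[Q^2/\varepsilon_0,2Q^2/\varepsilon_0)$. Then $J$ is polynomial in the input length and $T\le\K+1/s_0\le2\K/\varepsilon_0$. Put $\Gamma=2+\kappa+\kappa\nu_1$.

Apply Proposition~\ref{prop:blocks}, with $\beta$ to be chosen, and define
\begin{equation}\label{eq:VA}
\V_A=\frac1\pi\sum_{s\in I_A}\int_s^{2s}\tr\big(M\,G_{B_{A,s}}HG_{B_{A,s}}^*\big)\,d\nu ,
\end{equation}
with $M_\perp$ in place of the first factor $M$ when $A=A_0$. By \eqref{eq:reduced}, and because the modes of $A_0$ span $u_1$, this depends only on the three compressed matrices. We pass from \eqref{eq:V} to $\sum_A\V_A$ in four steps.

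\emph{Low frequencies.} We have $\Pi G=\Lambda^+\big(I-(\mathrm i\nu D-\nu^2M)G\big)$ and $\|\Lambda^+\|_F\le\K$. For $\nu<s_0$ this gives $\|\Pi G\|_F\le3\kappa Q^2\K$. The integrand of \eqref{eq:V} is at most $\kappa^2\|\Pi G\|_F^2$, so these frequencies contribute at most $9\kappa^4Q^4\varepsilon_0\K$.

\emph{High frequencies.} The integrand is at most $\kappa^2N/\nu^2$, and $\K\ge N/(2Q^2)$. So the range $\nu\ge\nu_1$ contributes at most $2\kappa^2\varepsilon_0\K$.

\emph{The mean frequency.} Take $\beta^3\le\varepsilon_0^4/8$. By property 3), every scale outside the band of the root is at least $1/(\varepsilon_0\K)$. On the corresponding intervals $[s,2s)$ we replace $M_\perp$ by $M$. Their difference has rank one and norm at most $\kappa$, so the integrand changes by at most $\kappa^2/\nu^2$. The total change is at most $\kappa^2\varepsilon_0\K$.

\emph{The blocks.} On each interval $[s,2s)$ we replace $G=G_{R_s}$ by $G_{B_s}$. By Proposition~\ref{prop:transfer}, property 2) and the Cauchy--Schwarz inequality, the change is at most
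\[
\kappa^2\Gamma^3\sum_ss\|R_s-B_s\|_F\big(\|R_s\|_F+\|B_s\|_F\big)=O\big(\kappa^2\Gamma^3\sqrt\beta\,T\big).
\]
This is at most $\varepsilon_0\K$ for a suitable $\beta$ with $1/\beta=(\kappa Q/\epsilon)^{O(1)}$.

Since $Z$, $M$ and $H$ are diagonal, the resulting traces split over the blocks of $B_s$ and sum to $\sum_A\V_A$. The four errors total at most $\epsilon\K$, which proves \eqref{eq:decomp}.

For \eqref{eq:lip}, let $B=B_{A,s}$. By \eqref{eq:reduced}, $G_B(z)-G_B(z')=-G_B(z)(Z-Z')G_B(z')$. Only the compression of $Z-Z'$ to the modes of $A$ enters, so the norm is at most $\Gamma|z-z'|_A/\nu$. The compression of $M$, or of $M_\perp$ at the root, changes by $O(\kappa^3)|z-z'|_A$. We may therefore take $C_A=O(\kappa^4\Gamma)\sum_{s\in I_A}\rank(B_{A,s})/s$. By property 2), $\sum_AC_A=O(\kappa^4\Gamma T/\beta^2)$. Increasing $k$ if necessary gives \eqref{eq:lip}.
\end{IEEEproof}

\begin{remark}
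The first-order sensitivities to primary control in~\cite{pagnier} are built from matrix elements of the damping between global modes. Theorem~\ref{thm:modes} is the counterpart at finite heterogeneity. Matrix elements between slow modes still determine the vulnerability, but the modes belong to areas of all sizes and the dependence on them is nonlinear.
\end{remark}

\section{Optimal placement of inertia and primary control}\label{sec:opt}

Each term of \eqref{eq:decomp} involves a bounded number of linear forms in $z$, whose values can be guessed. The guesses for nested areas must however be compatible. We enforce compatibility in conditional expectation, and use \eqref{eq:spread} to show that the fluctuations are small.

Apply Theorem~\ref{thm:modes} with an accuracy $\epsilon'$. Put $\zeta=\epsilon'/(\kappa k)$, and let $j_0$ be the least integer with $16k^2(2/3)^{j_0}\le\zeta^2$. The \emph{frontier} $\partial A$ of an area consists of the areas $j_0$ levels below $A$, together with the leaves fewer than $j_0$ levels below $A$. For a leaf, $\partial A=\{A\}$. The frontier partitions $A$ into at most $3^{j_0}$ areas. For $U\in\partial A$, define the pair of matrices
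\[
Y_{A,U}(z)=\Big(\sum_{i\in U}r_i\,e_{A,i}e_{A,i}^\top,\ \sum_{i\in U}a_i\,e_{A,i}e_{A,i}^\top\Big).
\]
Their entries lie in $[-1,1]$. Divide this range into $\lceil2\cdot3^{j_0}k/\zeta\rceil$ equal closed intervals.

A \emph{label} $l$ of $A$ selects one interval for each entry of each $Y_{A,U}$. It thus gives a box $\mathcal B(l,U)$ for each $U\in\partial A$. A placement \emph{fits} $l$ if $Y_{A,U}(z)\in\mathcal B(l,U)$ for all $U\in\partial A$. The placements that fit a label form a convex set, and
\begin{equation}\label{eq:fit}
|z-z'|_A\le\zeta\quad\text{if $z$ and $z'$ fit the same label of $A$.}
\end{equation}
We keep only the labels that some placement fits. For each of them we find such a placement by linear programming, and let $f_A(l)$ be the value of $\V_A$ there.

A \emph{history} $\xi$ of an area $U$ assigns a label $\xi_A$ to every area $A$ on the path from the root to $U$, inclusive. For each history we introduce a scalar $x(U,\xi)$ and a vector $y(U,\xi)\in\mathbb R^{2|U|}$. They stand for the probability of $\xi$, and for that probability times the mean placement on $U$ given $\xi$. Consider the linear program
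\begin{equation}\label{eq:lp}
\begin{aligned}
\min\ \ &\textstyle\sum_{U,\xi}x(U,\xi)\,f_U(\xi_U)\\
\text{s.t.}\ \ &\textstyle\sum_\xi x(A_0,\xi)=1,\qquad\|y(U,\xi)\|_\infty\le x(U,\xi),\\
&\textstyle\sum_lx(U',\xi l)=x(U,\xi),\quad\sum_ly(U',\xi l)=y(U,\xi)|_{U'}&&\text{for each child $U'$ of $U$},\\
&Y_{A,U}\big(y(U,\xi)\big)\in x(U,\xi)\,\mathcal B(\xi_A,U)&&\text{whenever $U\in\partial A$},\\
&\langle y(A_0,\xi)\rangle=x(A_0,\xi)\,(\bar r,\bar a).
\end{aligned}
\end{equation}
Here $\xi l$ is the history $\xi$ extended by the label $l$ of $U'$.

\begin{theorem}[Joint placement]\label{thm:main}
Let Assumptions~\ref{ass:planar}--\ref{ass:Q} hold, let $0<\epsilon\le1/2$, and set $\epsilon'=\epsilon/(36\kappa)$. Consider the following algorithm.
\begin{enumerate}
\item Construct the hierarchy and solve \eqref{eq:lp}.
\item Draw the label of the root with probabilities $x(A_0,\cdot)$. Given the history $\xi$ of an area $U$, draw the labels of its children $U'$ independently, with probabilities $x(U',\xi l)/x(U,\xi)$.
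\item At each leaf $U=\{i\}$ with history $\xi$, set $\hat z_i=y(U,\xi)/x(U,\xi)$.
\item If the weighted mean of the $r_i$ is $\bar r+t$ with $t>0$, replace each $r_i$ by $r_i-(1+r_i)t/(1+\bar r+t)$. Proceed symmetrically if $t<0$, and do the same for the $a_i$.
\end{enumerate}
Its expected running time is $N^{(\kappa Q/\epsilon)^{O(1)}}$ times a polynomial in the input length. Its output is admissible, and with probability at least $1/2$ it satisfies $\V\le\V^*+\epsilon\K/(2\kappa)$. If all $h_b\ge1$, this implies
\[
\V\le(1+\epsilon)\,\V^* .
\]
\end{theorem}

\begin{IEEEproof}
\emph{Size.} Both $k$ and $3^{j_0}$ are polynomial in $\kappa Q/\epsilon$, so an area has at most $\exp\big((\kappa Q/\epsilon)^{O(1)}\big)$ labels. There are fewer than $2N$ areas and the depth is $O(\log N)$. This bounds the number of histories, and hence the running time.

\emph{Value of the program.} Let $z^*$ be optimal, and choose for each area a label that $z^*$ fits. Put $x=1$ and $y=z^*|_U$ on the resulting histories, and zero elsewhere. This point is feasible. By \eqref{eq:lip} and \eqref{eq:fit}, the value of \eqref{eq:lp} is at most $\sum_A\V_A(z^*)+\zeta k\K$.

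\emph{Rounding.} In step 2), $U$ receives the history $\xi$ with probability $x(U,\xi)$. Induction from the leaves shows that the conditional mean of $\hat z|_U$ given $\xi$ is $y(U,\xi)/x(U,\xi)$.

Fix $A$ and condition on the histories of all $U\in\partial A$. Let $\tilde z$ be the conditional mean of $\hat z$. By the box constraints in \eqref{eq:lp}, $\tilde z$ fits the label of $A$. The vectors $\hat z|_U$, $U\in\partial A$, are conditionally independent, and those belonging to leaves are deterministic. Also $\|Y_{A,U}(\hat z)\|_F^2\le2\ell_A(U)^2$. Adding variances and using \eqref{eq:spread} and $\ell_A(A)\le k$, we get
\begin{equation}\label{eq:var}
\mathbb E\,|\hat z-\tilde z|_A^2\le\sum_{U\in\partial A,\ |U|>1}2\ell_A(U)^2\le16k^2(2/3)^{j_0}\le\zeta^2 .
\end{equation}
Therefore $\mathbb E\,\V_A(\hat z)\le\mathbb E f_A(\xi_A)+2\zeta C_A$. Summing over the areas gives
\begin{equation}\label{eq:round}
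\mathbb E\sum_A\V_A(\hat z)\le\sum_A\V_A(z^*)+3\zeta k\K .
\end{equation}

\emph{Budgets.} Take $A=A_0$, and let $z'=y(A_0,\xi)/x(A_0,\xi)$ for the label $\xi$ drawn at the root. This placement is admissible. It is the mean of $\tilde z$ given $\xi$, so it also fits $\xi$. The modes of the root span $u_1$, and $u_1^\top\diag(r)u_1$ is the weighted mean of $r$. Hence \eqref{eq:fit} and \eqref{eq:var} give
\begin{equation}\label{eq:miss}
\mathbb E\,\|\langle\hat z\rangle-(\bar r,\bar a)\|_\infty\le\mathbb E\,|\hat z-z'|_{A_0}\le2\zeta .
\end{equation}
Step 4) restores \eqref{eq:budget} and stays inside $[-1,1]^{2N}$. It moves each coordinate by at most $2\kappa|t|$, because $1\pm\bar r$ and $1\pm\bar a$ are at least $1/\kappa$. By \eqref{eq:lip}, it adds at most $4\kappa\zeta k\K$ to the left side of \eqref{eq:round}.

Applying \eqref{eq:decomp} to the output and to $z^*$, we find
\[
\mathbb E\,[\V-\V^*]\le(2\epsilon'+7\kappa\zeta k)\K=9\epsilon'\K=\epsilon\K/(4\kappa).
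\]
Since $\V\ge\V^*$, Markov's inequality gives the additive bound. Proposition~\ref{prop:exact} gives the relative one.
\end{IEEEproof}

\begin{remark}
The vulnerability of a given placement is computed from a Lyapunov equation. Keeping the best of several runs therefore makes the failure probability exponentially small. The eigendecompositions and the integrals \eqref{eq:VA} need not be exact. Inverse polynomial accuracy, relative to $1/s$ and to $\K$ respectively, affects only the constants, so \eqref{eq:lp} can be set up with rational data.
\end{remark}

Withdrawing a unit from a plant, or installing a synchronous condenser, is a discrete decision. We model it by restricting each pair $(r_i,a_i)$ to a given finite list in $[-1,1]^2$. Assumption~\ref{ass:kappa} still requires some inertia and damping to remain at each site.

\begin{theorem}[Discrete decisions]\label{thm:discrete}
Let Assumptions~\ref{ass:planar}--\ref{ass:Q} hold with all $h_b\ge1$, and let $0<\epsilon\le1/2$. Suppose that some choice from the lists is admissible, and let $\V^*$ be the least vulnerability of such a choice. Within the time bound of Theorem~\ref{thm:main}, one can find with probability at least $1/2$ a choice from the lists with
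\[
\V\le(1+\epsilon)\V^*\qquad\text{and}\qquad\|\langle z\rangle-(\bar r,\bar a)\|_\infty\le\epsilon .
\]
\end{theorem}

\begin{IEEEproof}
Let the labels of a leaf be the entries $z_i$ of its list, with cost $\V_{\{i\}}(z_i)$. Replace the leaf's own box constraint by $y=xz_i$. Take $\epsilon'=\epsilon^2/(36\kappa)$ and omit step 4). Then $\hat z$ is a choice from the lists, and \eqref{eq:round} and \eqref{eq:miss} hold as before. Thus $\mathbb E\,\V\le\V^*+5\epsilon'\K\le(1+\epsilon/2)\V^*$. By Markov's inequality, the first requirement holds with probability at least $\epsilon/4$. The second fails with probability at most $2\zeta/\epsilon\le\epsilon/8$. Repeat $O(1/\epsilon)$ times and keep the best outcome that meets the budget tolerance.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

On planar grids with bounded per-unit heterogeneity and bounded quality factor, the joint placement of inertia and primary control is NP-hard to solve exactly, but it can be approximated to any fixed accuracy in polynomial time. The reason is that the vulnerability decomposes over a hierarchy of areas with few slow modes each. This hierarchy is the same for all placements and fault weights.

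The result has limits. It concerns the linearized lossless model, and the relative guarantee needs fault weights comparable to the ratings. For more concentrated weights we obtain only the additive bound. The exponents are large, and we have not implemented the algorithm. It remains open whether the exponent of $N$ can be made independent of $\epsilon$, and whether the bound on $Q$ can be removed.

\appendix

\begin{IEEEproof}[Proof of Proposition~\ref{prop:split}]
We first arrange the paths in a rooted forest of depth $O(1+\sqrt e)$ in which, of any two paths that meet, one is an ancestor of the other.

Consider a connected component of the intersection graph, with $n'$ vertices and $e'\ge1$ edges. Call $n'+2e'\le3e'+1$ its size. Attach to each vertex $v$ as many pendant vertices as its degree. The enlarged graph has $n'+2e'$ vertices and $3e'$ edges. The separator theorem applies to it: each pendant vertex is realized by a new bus of degree one, which is attached to the set of $v$, added to that set, and also taken as a set by itself. Such buses preserve Assumption~\ref{ass:planar}.

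Take a separator of size $O(\sqrt{e'})$, and replace any pendant vertex in it by its neighbor. Each remaining component, together with its pendant vertices, is connected and avoids the original separator. Its size is therefore at most two thirds of $n'+2e'$. Arrange the separator as a chain, and hang below it the trees built recursively for the remaining components. The sizes decrease geometrically, which gives the stated depth.

The paths through a given machine meet pairwise, so they lie on one branch of the forest. Assign each machine of $A$ to the deepest path through it, if there is one. Delete every path whose subtree has been assigned more than $\rho(A)/2$. The deleted paths lie on one branch, so there are $O(1+\sqrt e)$ of them.

The machines assigned to a maximal remaining subtree form a group of measure at most $\rho(A)/2$. Every other machine forms a group by itself. The ends of a remaining path are assigned to that path or to its descendants, so they lie in one group. Finally, merge two groups as long as their union has measure at most $\rho(A)/2$. At most three groups remain, since four would form two disjoint pairs, each of measure above $\rho(A)/2$.
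\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:blocks}]
By \eqref{eq:mu}, the total weight of all strings is
\[
|\mu|=\sum_{s\in\Sigma}s\tr R_s^2\le4\int_{s_0}^\infty\tr R_s^2\,ds=4T .
\]

\emph{1) Sampling.} Draw $n_0=\lceil JN^2/\beta^2\rceil$ independent strings from $\mu/|\mu|$, and give each the weight $q=|\mu|/n_0$. Classify strings by their scale and their two ends. There are $JN^2$ classes, so the expected $\ell_1$ distance between the sampled and the true class weights is at most $|\mu|\sqrt{JN^2/n_0}\le\beta|\mu|$.

Write $s_v$ for the scale of a sampled string $v$. Discard $v$ if the other sampled strings of scale at least $s_v$ that meet it weigh more than $1/(\beta s_v)$. By Proposition~\ref{prop:paths} and Markov's inequality, the expected discarded weight is at most $3\beta|\mu|$.

For a family $\mathcal S$ of kept strings, put $\Phi(\mathcal S)=\sum_{v\in\mathcal S}q/s_v$. Counting each meeting pair at a member of smaller scale gives
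\begin{equation}\label{eq:pairs}
\#\{\text{meeting pairs in }\mathcal S\}\le\Phi(\mathcal S)/(\beta q^2).
\end{equation}

\emph{2) Bands.} We build the hierarchy from the root down. An area $A$ inherits the scales not used by its ancestors, and a family $\mathcal S_A$ of strings that have such scales and both ends in $A$. The root inherits all scales and all kept strings.

If $A$ is a leaf, $I_A$ consists of all inherited scales. Otherwise, let $\sigma_A$ be the least inherited scale $\sigma$ with
\begin{equation}\label{eq:threshold}
\sigma^2\,\Phi\big(\{v\in\mathcal S_A:s_v\ge\sigma\}\big)\ge\beta^{-3},
\end{equation}
or $\sigma_A=\infty$ if there is none. Then $I_A$ consists of the inherited scales below $\sigma_A$. Each scale is used exactly once on each branch, which gives the partitions in property 1). At the root $\Phi\le4T/s_0$, which gives property 3).

The strings of $\mathcal S_A$ with scale in $I_A$ are \emph{settled} in $A$. The others are \emph{active} in $A$, and $\Phi_A$ denotes the value of $\Phi$ on them. By \eqref{eq:threshold},
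\begin{equation}\label{eq:active}
s_v\sqrt{\Phi_A}\ge\beta^{-3/2}\quad\text{for every $v$ active in $A$.}
\end{equation}

\emph{3) Modes.} For $s\in I_A$, let $\tilde\mu_s(i,j)$ be the weight of the strings of scale $s$ from $i$ to $j$ that are settled in $A$. Define a symmetric matrix supported on $A\times A$ by
\[
\tilde R_{A,s}(i,j)=\sqrt{\big(\tilde\mu_s(i,j)+\tilde\mu_s(j,i)\big)/(2s)} .
\]
Then $\sum_{A,s}s\|\tilde R_{A,s}\|_F^2\le|\mu|$. Obtain $B_{A,s}$ from $\tilde R_{A,s}$ by setting to zero all eigenvalues below $\beta/s$. If $A$ is not a leaf and some $B_{A,s}$ is nonzero, let $s_A$ be the least such scale, and reset $B_{A,s}$ to zero for $s>\beta^{-6}s_A$. The last two bounds in property 2) follow at once.

Let the columns of $E_A$ be an orthonormal basis of the sum of the ranges of the $B_{A,s}$, enlarged by $u_1$ at the root. A leaf has at most one mode. If $A$ is not a leaf, \eqref{eq:threshold} fails at each $s\in I_A$, so
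\begin{equation}\label{eq:few}
s^2\|\tilde R_{A,s}\|_F^2<\beta^{-3}.
\end{equation}
Hence $\rank B_{A,s}<\beta^{-5}$. At most $1+6\log_2(1/\beta)$ scales contribute, so every area has at most $k$ modes for some $k=O(\beta^{-6})$.

\emph{4) Children.} Let $A$ be a non-leaf area with parent $A'$. Let the measure $\phi_A$ put mass $q/(s_v\Phi_A)$ on the starting machine of each active string $v$, with $\phi_A=0$ if there is none. Define
\[
\rho_A=\tfrac32\,\rho_{A'}|_A+\ell_A/k+\phi_A .
\]
At the root, the first term is replaced by the uniform probability measure. Apply Proposition~\ref{prop:split} to $\rho_A$ and the active strings. The parts are the children of $A$, and each inherits the undeleted active strings whose ends it contains.

By induction $\rho_A(A)\le\frac32\cdot4+2=8$ for every non-leaf area. If a non-leaf area $U$ lies $j$ levels below $A$, then $\rho_U\ge(3/2)^j\rho_A|_U$, and so $\rho_A(U)\le8(2/3)^j$. Applied to $\ell_A/k$, this gives \eqref{eq:spread}. Applied to the uniform measure, it bounds the depth by $O(\log N)$. Applied to $\phi_A$, it gives
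\begin{equation}\label{eq:decay}
\Phi_U\le8\,(2/3)^j\,\Phi_A ,
\end{equation}
because the strings active in $U$ are active in $A$ and start in $U$.

\emph{5) Deleted weight.} By \eqref{eq:pairs}, splitting $A$ deletes a weight $O\big(q+\sqrt{\Phi_A/\beta}\big)$. We have
\[
\sum_A\sqrt{\Phi_A}=\sum_v\ \sum_{A:\ v\text{ active in }A}\frac q{s_v\sqrt{\Phi_A}} .
\]
The areas in which $v$ is active lie on one branch. By \eqref{eq:active}, the term of the deepest one is at most $q\beta^{3/2}$. By \eqref{eq:decay}, the term $j$ levels above it is at most $\sqrt8\,(2/3)^{j/2}q\beta^{3/2}$. So the double sum is $O(\beta^{3/2}|\mu|)$. There are fewer than $N$ splits and $qN\le\beta|\mu|$. The total deleted weight is therefore $O(\beta T)$.

\emph{6) Approximation error.} Let $\tilde R_s=\sum_{A:\,s\in I_A}\tilde R_{A,s}$. Every sampled string is discarded, deleted or settled. Steps 1) and 5), with \eqref{eq:mu} and the inequality $(\sqrt x-\sqrt y)^2\le|x-y|$, give
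\begin{equation}\label{eq:tilde}
\mathbb E\sum_ss\|R_s-\tilde R_s\|_F^2=O(\beta T).
\end{equation}
It remains to bound the two truncations in step 3).

Match the eigenvalues $\tilde b$ of $\tilde R_s$ with the eigenvalues $b=1/(\lambda_\alpha+s)$ of $R_s$ in decreasing order. The Hoffman--Wielandt inequality~\cite{stewart} gives $\sum(\tilde b-b)^2\le\|R_s-\tilde R_s\|_F^2$. If $\tilde b<\beta/s$, whatever its sign, then $|\tilde b|\le|\tilde b-b|+\min(b,\beta/s)$. Splitting the sum over scales at $s=\beta(\lambda_\alpha+s_0)$ gives
\[
\sum_{s\in\Sigma}s\,\min\Big(\frac1{\lambda_\alpha+s_0},\frac\beta s\Big)^2\le\frac{4\beta}{\lambda_\alpha+s_0}.
\]
Summing over $\alpha$ and using \eqref{eq:tilde}, we see that the eigenvalues below the threshold contribute $O(\beta T)$ to $\mathbb E\sum_ss\|\tilde R_s-B_s\|_F^2$.

By \eqref{eq:few}, the scales that were reset to zero in $A$ contribute at most
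\[
\sum_{s>\beta^{-6}s_A}\frac{\beta^{-3}}s\le\frac{2\beta^3}{s_A}\le2\beta\,s_A\|\tilde R_{A,s_A}\|_F^2 ,
\]
since $\tilde R_{A,s_A}$ has an eigenvalue of at least $\beta/s_A$. The sum over $A$ is at most $2\beta|\mu|$.

Together with \eqref{eq:tilde}, this proves the first bound of property 2) in expectation. Its left side is computable, so we repeat the construction until it is at most twice the bound on its expectation. This takes at most two trials on average.
\end{IEEEproof}

\end{document}
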